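\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Polynomially Short Selfish Paths to Equilibrium in Blockchain Selection with Bounded Power Spread or Few Fee Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Profit-driven processors hop among sharded blockchains until none of them can earn more elsewhere. We study how many hops this takes when $N$ processors of unequal, indivisible computing power choose among $M$ blockchains. Processors move one at a time in an order that we prescribe, every move must benefit the mover, and the process must end at an exact Nash equilibrium. Let $R$ be the ratio of the largest power to the smallest. For arbitrary strictly decreasing payoffs per unit of power, we show that moving the worst-paid dissatisfied processor first, with ties going to the weakest, takes $(2NM)^{O(1+\log R)}$ moves from any state. When fees are shared in proportion to power and the unit energy cost is constant, the same rule takes $O(M^2N^6R^4)$ moves. In that case, a second rule takes $(2NM)^{O(K)}$ moves for arbitrary powers, where $K$ is the number of distinct fee levels. The fee-sharing game contains selfish load balancing on uniformly related machines, for which V\"ocking (2007) asked whether a short improving sequence always exists. Our results give a positive answer when the weight ratio is polynomially bounded or the number of distinct speeds is fixed. The unrestricted question remains open.
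\end{abstract}

\begin{IEEEkeywords}
Permissionless blockchains, sharding, selfish load balancing, related machines, convergence time
\end{IEEEkeywords}

\section{Introduction}
A sharded blockchain such as ELASTICO~\cite{elastico} draws its throughput from the processors that choose to serve it. When several blockchains compete for the same processors, their service capacities keep changing until the processors stop migrating. Ni \emph{et al.}~\cite{ni} described this migration by the replicator dynamics of a large population of identical processors. They found all the rest points and showed that at most one of them can be asymptotically stable.

Real processors differ in power, and one large operator can change the payoff of a whole blockchain by joining it. Selfish migration is still known to terminate in this situation~\cite{ekm,coins}, but the termination argument allows exponentially many moves. An eco-system that needs so many moves does not organize itself in any useful sense. We therefore ask whether an equilibrium can be reached after few moves, each of them profitable to the mover.

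For proportional fee sharing, this is an old question about selfish load balancing. Processors are jobs, powers are weights, and fee levels are machine speeds. On identical machines, letting the heaviest dissatisfied job move first takes at most one move per job, although a poor order can take exponentially many moves~\cite{ekm,fglmr}. With identical weights, every order is polynomial~\cite{ieong}. When both weights and speeds differ, the general bounds known to us concern approximate equilibria or depend on the numerical precision of the input~\cite{ekm,goldberg,ab}. The polynomial algorithm of Feldmann \emph{et al.}~\cite{fglmr} reaches an exact equilibrium, but it may move jobs against their interest. V\"ocking's survey~\cite{voecking} records as open whether a short improving sequence always exists on uniformly related machines, and whether one can be computed efficiently.

In this paper, we construct such sequences in three regimes. Let $N$ be the number of processors, $M$ the number of blockchains, and $R$ the ratio of the largest power to the smallest.
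\begin{enumerate}
\item For all strictly decreasing payoffs per unit of power, including those of~\cite{ni}, a simple best-response rule is polynomial for every fixed $R$. It is also polynomial for every fixed number of distinct powers (Theorem~\ref{th:general}).
\item For proportional fee sharing, the same rule is polynomial in $N$, $M$ and $R$, whatever the fees are (Theorem~\ref{th:ratio}).
\item For proportional fee sharing with a fixed number of distinct fee levels, a second rule is polynomial in $N$ and $M$, whatever the powers are (Theorem~\ref{th:tiers}). This covers every fixed number of blockchains.
\end{enumerate}
All three bounds hold for real-valued data, every initial state and exact equilibria. We do not settle V\"ocking's question in full. Our bounds leave open the instances in which $R$ is superpolynomial and the numbers of distinct speeds and weights are both unbounded.

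Some ingredients have precedents. Priority for a most loaded machine appears in~\cite{ekm} and in local search for the makespan~\cite{sv}. Our convex potentials extend the quadratic potential of~\cite{ekm,fks}. Our second rule builds on the heaviest-first order and on the comparison of heavy and light jobs across speeds in~\cite{fglmr}. The main new step is to reduce the whole count to the number of times a blockchain loses two processors in a row, and then to control that event in each regime.

\section{Preliminaries of Sharded Blockchains and Load Balancing}
\subsection{Reward and Cost in ELASTICO}
An epoch of ELASTICO consists of puzzle solving, which forms the committees, followed by Byzantine agreement. Dividing the fees and the puzzle cost by the epoch length, Ni \emph{et al.}~\cite{ni} obtain the payoff rate
\begin{equation}\label{eq:source}
u_i(x)=\frac{\alpha_i}{x+\tau}-h(x)
\end{equation}
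on blockchain $i$ when it holds a fraction $x$ of the population. Here $\alpha_i>0$ is the fee level, $\tau$ is the share of the operators, and the energy term $h$ is increasing. If the agreement time is neglected, processors solve puzzles all the time and $h$ becomes a constant.

\subsection{Load Balancing on Related Machines}\label{sec:related}
On uniformly related machines, a job pays the total weight on its machine divided by the speed of that machine. If the speeds are equal, an improving move never lowers the minimum load. This is the reason why the heaviest-first order is fast.

The property fails for unequal speeds. Take speeds $4,2,1$, put jobs of weights $8$ and $2$ on the first machine, and put a job of weight $9$ on the second. Only the lightest job can improve. Once it has moved to the third machine, the heaviest job can lower its cost from $9/2$ to $17/4$. Light jobs can thus restart the migration of heavy ones, and the difficulty is to bound how often this happens.

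\section{System Model and Problem Formulation}
\subsection{Payoff Functions}
We consider $N$ processors with powers $w_1\geq\dots\geq w_N>0$, and call $R=w_1/w_N$ the \emph{spread}. Processor $p$ is \emph{weaker} than $j$, and $j$ is \emph{stronger} than $p$, if $p>j$. A \emph{state} assigns each processor to one of $M$ blockchains, or \emph{chains}. The \emph{load} $W_i$ is the total power on chain $i$. A processor $j$ on chain $i$ earns $w_ju_i(W_i)$, where $u_i$ is strictly decreasing. The payoffs of~\cite{ni} correspond to \eqref{eq:source} with $w_j=1/N$.

Only the order of the payoffs matters, so we work with costs. Chain $i$ has a strictly increasing cost function $c_i$, for instance $c_i=-u_i$, and every processor on it pays $L_i=c_i(W_i)$.

We speak of \emph{fee sharing} when the costs can be taken to be
\begin{equation}\label{eq:affine}
c_i(W)=b_i+a_iW,\qquad a_i>0.
\end{equation}
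This covers \eqref{eq:source} with constant $h$, by setting $a_i=1/\alpha_i$ and $b_i=\tau/\alpha_i$. With $b_i=0$, it is load balancing on uniformly related machines, and also the game of coins of~\cite{coins}.

\subsection{Dynamical System Formulation}
A processor $j$ on chain $i$ is \emph{unhappy} if $c_k(W_k+w_j)<L_i$ for some chain $k$. Moving it to such a chain is an \emph{improving move}. The move is a \emph{best response} if $k$ minimizes $c_k(W_k+w_j)$. A state without unhappy processors is an \emph{equilibrium}. Our first rule is the following.

\smallskip
\noindent\textbf{Worst-off rule.} Among the unhappy processors of highest cost, select the weakest. It makes a best response.
\smallskip

\begin{lemma}\label{lem:rule}
Suppose that the worst-off rule selects $j$, whose cost is $y$. Then $j$ is the weakest processor on its chain, and every processor of cost greater than $y$ has power greater than $w_j$.
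\end{lemma}
\begin{proof}
A processor of power at most $w_j$ would pay less than $y$ on the target of $j$. It is therefore unhappy whenever its cost is at least $y$. Both claims follow from the choice of $j$.
\end{proof}

\section{Analysis of the Game}
\subsection{Reduction to Double Departures}
In this subsection, we prove the counting lemma used in all three theorems. We state it for part of a run, seen through some of the processors and some of the chains.

Let $J$ be a set of processors and $\mathcal C$ a set of chains, each with a fixed function $\hat c_i$. At any time, a member of $J$ is on at most one chain of $\mathcal C$. A \emph{trace} is a finite sequence of \emph{events}, in each of which a member of $J$ arrives at or departs from a chain of $\mathcal C$. The \emph{base} of an event is the set of the other members of $J$ on that chain. The \emph{cost} of an event on chain $i$ is $\hat c_i$ evaluated at the total power of the base and the mover. A trace is \emph{regular} if
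\begin{itemize}
\item a departing processor is always the weakest member of $J$ on its chain, and
\item each departure has a higher cost than the next arrival of the same processor, if there is one.
\end{itemize}
A \emph{double departure} is a pair of departures that are consecutive among the events of one chain.

\begin{lemma}\label{lem:count}
A regular trace with $D$ double departures has at most $2N^2(D+N+M)^2$ arrivals.
\end{lemma}
\begin{proof}
Give a base $B$ the value $\sum_{j\in B}(N+1-j)$, and compare the bases of two consecutive events on one chain.
\begin{itemize}
\item If a departure is followed by an arrival, or an arrival by the departure of the same processor, the base is unchanged.
\item If an arrival is followed by any other event, the base gains a member or exchanges one for a stronger one. Its value rises by at least $1$. We call this arrival \emph{disturbed}.
\item In a double departure, the value falls by at most $N$.
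\end{itemize}
The last bases of the different chains are disjoint, so their values sum to at most $N^2$. Hence the number $U$ of disturbed arrivals is at most $N(D+N)$. Also, at most $M+U+D$ distinct pairs of a chain and a base occur.

Cut the sequence of arrivals of each processor after every disturbed arrival. This gives at most $U+N$ segments in total. Every arrival of a segment, except the last, is followed on its chain by the departure of the same processor at the same cost. The arrival costs therefore decrease strictly along a segment, and no pair of a chain and a base repeats in it. Thus there are at most $(U+N)(M+U+D)\leq 2N^2(D+N+M)^2$ arrivals.
\end{proof}

\subsection{Convergence under General Payoffs}
We divide the powers into the intervals $[\theta,3\theta/2)$ with $\theta=(3/2)^sw_N$, $s=0,1,\dots$. The processors in one interval form a \emph{band}. Let $\kappa$ be the number of nonempty bands. Then $\kappa\leq 1+\log_{3/2}R$, and $\kappa$ is at most the number of distinct powers.

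\begin{theorem}\label{th:general}
For arbitrary strictly increasing cost functions and any initial state, the worst-off rule reaches an equilibrium in fewer than $(4NM)^{4\kappa}$ moves.
\end{theorem}
\begin{proof}
Fix a band $J$ with powers in $[\theta,3\theta/2)$. Consider a finite stretch of the run in which no member of a stronger band moves. Let $s_i$ be the total power of the members of $J$ on chain $i$. Let $\hat c_i(s)$ be $c_i$ evaluated at $s$ plus the load of the stronger bands on $i$.

By Lemma~\ref{lem:rule}, a member of $J$ leaves chain $i$ only when no weaker processor is there, so that $L_i=\hat c_i(s_i)$. After its arrival on chain $k$, we have $\hat c_k(s_k)\leq L_k$. Hence the moves of $J$ form a regular trace. Moreover,
\[
Y=\max\{\hat c_i(s_i):s_i>0\}
\]
never increases.

We divide the stretch into \emph{rounds}. Let $\Sigma$ be the set of total powers of subsets of $J$. At the start of a round, let $C_i$ be the largest $s\in\Sigma$ with $\hat c_i(s)\leq Y$, or $0$ if there is none, and put
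\[
Y^-=\max\{\hat c_i(s): 1\leq i\leq M,\ s\in\Sigma,\ s\leq C_i-\theta/2\}.
\]
This set is nonempty, and $Y^-<Y$. Throughout the round we have $s_i\leq C_i$. Call chain $i$ \emph{high} if $s_i>0$ and $\hat c_i(s_i)>Y^-$. The round ends when no chain is high.

At that moment $Y\leq Y^-$. In the next round no $C_i$ is larger, and the $C_i$ of a chain attaining $Y^-$ is smaller by at least $\theta/2$. Since $\sum_iC_i<3\theta NM/2$, there are at most $3NM$ rounds.

The number of high chains never increases during a round. Indeed, the source of a move by a member of $J$ is not high afterwards, and the target can become high only if the source was high.

Now consider a double departure from chain $i$ that lies within one round, and let $q$ be the second processor to leave. Just after $q$ leaves, $s_i\leq C_i-2\theta$ and chain $i$ holds no member of a weaker band. Any member of $J$ would therefore pay at most $Y^-$ by joining $i$. In particular, $q$ was paying at most $Y^-$, so its move changed no chain of cost above $Y^-$.

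A high chain still exists, and its members of $J$ are now unhappy. So the next mover $p$ has cost above $Y^-$. It had the same cost when $q$ was selected, and Lemma~\ref{lem:rule} gives $w_p>w_q$. Unless the stretch has ended, $p$ belongs to $J$. It then leaves a high chain and pays at most $Y^-$ after its best response. The number of high chains falls.

Thus a round contains at most $M$ double departures, apart from one that may end the stretch. At most $M$ more straddle the start of each round. This gives $D\leq 6NM^2+1$. By Lemma~\ref{lem:count}, the band $J$ makes at most $Q=162N^4M^4$ moves in the stretch.

Finally, let $t_s$ be the number of moves of the $s$ strongest bands in the whole run, with $t_0=0$. We have shown that $t_s+1\leq(Q+1)(t_{s-1}+1)$. Since $Q+1\leq(4NM)^4$, the theorem follows.
\end{proof}

\subsection{Convergence under Fee Sharing}
From now on, the costs are given by \eqref{eq:affine}. We show that the spread can then be removed from the exponent. For a processor $j$ on chain $i$, define its \emph{height} as
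\begin{equation}\label{eq:height}
\lambda_j=b_i+a_i\sum_{p\leq j,\ p\text{ on }i}w_p .
\end{equation}
This is the cost that $j$ would pay without the weaker processors. It depends only on the positions of $1,\dots,j$, and it equals $L_i$ for the weakest processor on chain $i$.

\begin{lemma}\label{lem:convex}
Let $\phi$ be convex. If $j$ joins chain $k$ and then pays $y$, the sum of $w_p\phi(\lambda_p)$ over the processors on $k$ increases by at most $w_j\phi(y)$.
\end{lemma}
\begin{proof}
View the processors on $k$ as a stack, with the strongest at the bottom. Placing $j$ on top adds $w_j\phi(y)$. We then exchange $j$ with each weaker processor $p$ below it, one at a time. If the top of the pair is at height $z$, the exchange adds
\[
w_p\big[\phi(z)-\phi(z-a_kw_j)\big]-w_j\big[\phi(z)-\phi(z-a_kw_p)\big].
\]
Since $w_p\leq w_j$, this is at most $0$ by convexity.
\end{proof}

A linear $\phi$ gives the usual quadratic potential, whose range depends on all the slopes. We use a different $\phi$ for each chain, which makes the slopes cancel.

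\begin{theorem}\label{th:ratio}
Under fee sharing, the worst-off rule reaches an equilibrium from any initial state in at most $32M^2N^6R^4$ moves.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:rule}, the whole run is a regular trace with $\hat c_i=c_i$. We bound its double departures.

Let $S=\sum_jw_j$ and $H=\min_kc_k(S)$. After a best response, the mover pays at most $H$. Call $j$ \emph{counted} if $\lambda_j\leq H$. A counted processor stays counted, and an uncounted one becomes counted exactly when it first moves.

Fix a chain $i$, and define
\[
\phi(y)=\max\{y-b_i,0\},\qquad \Phi=\sum_{j\text{ counted}}w_j\phi(\lambda_j).
\]
Note that $\phi(H)\leq a_iS$. If a counted processor $j$ moves from cost $y$ to cost $y'$, we call $w_j(\phi(y)-\phi(y'))\geq0$ the \emph{gain} of the move. The mover is the weakest on its chain, so Lemma~\ref{lem:convex} shows that $\Phi$ falls by at least the gain. Each processor $j$ contributes at most $w_ja_iS$ to $\Phi$, either initially or through its one move as an uncounted processor. As $\Phi\geq0$,
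\begin{equation}\label{eq:budget}
\text{the sum of all gains is at most }a_iS^2.
\end{equation}

Consider a double departure from $i$ in which $p$ leaves at a cost $y\leq H$, and then $q$ leaves at cost $y-a_iw_p\geq b_i$. We have $w_q\geq w_p$. At each time in between, let $z$ be the highest cost not exceeding $H$ that is paid by a processor of power at most $w_p$. Processor $p$ itself always qualifies. Just before $p$ moves, $z\geq y$. Just before $q$ moves, $z\leq y-a_iw_p$ by Lemma~\ref{lem:rule}.

Suppose that a move lowers $z$ from $z_0$ to $z_1$. Its source must have cost $z_0$ and hold a processor of power at most $w_p$. The mover is the weakest there, so it is counted and has power at most $w_p$. Its new cost is at most $H$, and hence at most $z_1$. The gain is thus at least $w_N(\phi(z_0)-\phi(z_1))$.

Summing up, the moves from that of $p$ until just before that of $q$ gain at least $a_iw_N^2$. These stretches are disjoint for different double departures from $i$. By \eqref{eq:budget}, there are at most $(S/w_N)^2\leq N^2R^2$ of them.

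Every other double departure begins with the move of an uncounted processor, and there are at most $N$ such moves over all chains. Hence $D\leq MN^2R^2+N$, so that $D+N+M\leq4MN^2R^2$. Lemma~\ref{lem:count} completes the proof.
\end{proof}

\begin{corollary}\label{cor:random}
Let the powers be drawn from distributions on $[0,1]$ with densities at most $\beta$, and let $0<\delta<1$. With probability at least $1-\delta$, the worst-off rule stops within $32M^2N^{10}(\beta/\delta)^4$ moves, simultaneously for all fee-sharing costs and all initial states.
\end{corollary}
\begin{proof}
By the union bound, all powers are at least $\delta/(N\beta)$ with probability at least $1-\delta$. In that case $R\leq N\beta/\delta$.
\end{proof}

\subsection{Convergence for Arbitrary Powers}
We now drop every assumption on the powers. Suppose that the slopes $a_i$ take $K$ distinct values. We group the chains into \emph{tiers} $1,\dots,K$ by increasing slope, so that tier $1$ pays the highest fees.

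A processor $j$ is \emph{restless} if $L_k+a_kw_j<\lambda_j$ for some chain $k$. A restless processor is unhappy. Conversely, if a chain holds an unhappy processor, its weakest processor is restless. So a state is an equilibrium exactly when nobody is restless.

Let $\gamma_j$ be the current tier of $j$. The \emph{limit} $\rho_j$ is the largest value that $\min_{p\geq j}\gamma_p$ has taken so far. It is nondecreasing in time and in $j$. We say that $j$ is \emph{out} if $\gamma_j<\rho_j$, and \emph{in} otherwise. A processor can go out only by moving, and its limit is constant while it is out. Let $d$ be the weakest processor that is out, with $d=0$ if there is none. The processors with limit $r$ form \emph{class} $r$. The weakest member of a nonempty class is its \emph{anchor}.

\smallskip
\noindent\textbf{Anchor rule.} If $d>0$ and $d$ is unhappy, let $j=d$. Otherwise let $j$ be the strongest restless processor, and stop if there is none. Let $r=\rho_j$, let $e$ be the anchor of class $r$, and let $X$ be the chain of $e$. Let $a$ be the slope of tier $r$, and let $\mu$ be the least $L_k$ in that tier. If $e$ is out, perform (C). Otherwise perform the first step that applies.
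\begin{itemize}
\item[(A)] If $e$ has an improving move to a tier greater than $r$, it makes one.
\item[(B)] If $L_X\leq\mu+aw_e$ and some $p>d$ of class $r$ has $\lambda_p>L_X+aw_p$, one such $p$ moves to $X$.
\item[(C)] Processor $j$ makes a best response.
\end{itemize}
\smallskip

The first lemma shows that a processor that is out shields all the stronger ones. Any opening that would attract them attracts it first.

\begin{lemma}\label{lem:shield}
At every step $j\geq d$, and no processor stronger than $d$ moves. If $e$ is in, then $X$ lies in tier $r$. When a processor that is out moves again, it comes back in, and its cost just before that move equals its cost just after it went out.
\end{lemma}
\begin{proof}
We argue by induction on time. Suppose first that $j\geq d$ at the current step and that $e$ is in. Then $e>d$, so every $p>e$ has $\gamma_p\geq\rho_p>r$. Since $\min_{p\geq e}\gamma_p\leq r\leq\gamma_e$, we get $\gamma_e=r$. Thus (A) and (B) are improving moves by processors weaker than $d$, and they take nobody out. A processor can therefore go out only by (C), as the strongest restless processor.

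Now let $d>0$, and suppose that $d$ went out at time $t$ by a best response to chain $z$. By induction, none of $1,\dots,d$ has moved since. Both at time $t$ and now, every processor weaker than $d$ is in, and so lies in a tier at least $\rho_d$. Hence the chains in tiers less than $\rho_d$ have the same loads as just after time $t$. So $d$ has the same cost as then, and none of these chains offers it an improvement. This proves the last claim.

It remains to prove $j\geq d$. Suppose that some $p<d$ is restless, with $L_k+a_kw_p<\lambda_p$. Just before time $t$, it had the same height and was not restless. It follows that $k$ lies in a tier at least $\rho_d$, so $a_k>a_z$. It also follows that $\lambda_p\leq L_z+a_z(w_p-w_d)$. Therefore
\[
L_k+a_kw_d<L_z-(a_k-a_z)(w_p-w_d)\leq L_z .
\]
So $d$ is unhappy, and the rule takes $j=d$.
\end{proof}

We call the move of a processor that is out a \emph{return}. An \emph{$r$-phase} is a stretch of the run in which no limit changes and no member of classes $1,\dots,r-1$ moves. Step (A) raises $\rho_e$, so it does not occur in a phase.

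\begin{lemma}\label{lem:phase}
Class $r$ makes at most $40N^5(N+M)^2$ moves in an $r$-phase.
\end{lemma}
\begin{proof}
In this proof, ``move'' means a move of class $r$, and we look only at the states just before and just after such moves. By Lemma~\ref{lem:shield}, all members of classes greater than $r$ are in at those times. Consequently, the loads in tiers $1,\dots,r$ are the same after one move as before the next.

Suppose that the anchor $e$ goes out. The next move could only be its return. Tier $r$ offers it no improvement, because it made a best response and that tier has not changed since. A return to a greater tier would raise $\rho_e$. So its going out is the last move of the phase. We set this move aside and assume that $e$ is in.

\emph{Step 1: a floor on the costs.} Define the \emph{floor} as
\[
F=\min\{\mu,\ L_X-aw_e\}.
\]
Before each move, every $p$ of class $r$ and every chain $k$ in a tier at least $r$ satisfy
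\begin{equation}\label{eq:floor}
L_k+a_kw_p\geq F+aw_p .
\end{equation}
In tier $r$, this holds because $L_k\geq\mu$. In a greater tier, we have $L_k+a_kw_e\geq L_X$ because (A) does not apply, and we add $a_k(w_p-w_e)\geq a(w_p-w_e)$.

Let $p$ be the mover and $y$ its new cost. In both (B) and (C), $y<\lambda_p$. We claim that the new floor satisfies
\begin{equation}\label{eq:newfloor}
F'\geq\min\{F,\ y-aw_p\}.
\end{equation}
If $p$ leaves a chain of tier $r$, that chain keeps a cost of at least $\lambda_p-aw_p$. If it leaves $X$ and $p\neq e$, then $\lambda_p\leq L_X-aw_e$, so the new value of $L_X-aw_e$ is also at least $\lambda_p-aw_p$. If $p=e$, it stays in tier $r$, and this new value equals $y-aw_e$. An arrival lowers no cost. This proves \eqref{eq:newfloor}.

Call the move \emph{deep} if $y<F+aw_p$. By \eqref{eq:floor}, a deep move takes $p$ out. We show that $p$ does not return during the phase. Otherwise, consider the last deep move before its return. Let it be made by $q$, with new cost $y_q$, where possibly $q=p$. By Lemma~\ref{lem:shield}, $q$ returns no later than $p$. Until then, \eqref{eq:newfloor} keeps the floor at least $y_q-aw_q$. By \eqref{eq:floor}, the return of $q$ would cost at least $y_q$, so it would not be improving.

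Hence there are at most $N$ deep moves. They cut the phase into at most $N+1$ \emph{pieces}. In a piece, $F$ never decreases and every mover $p$ satisfies
\begin{equation}\label{eq:mover}
\lambda_p>F+aw_p .
\end{equation}

\emph{Step 2: fixing the chain of the anchor.} Call a state \emph{tight} if $F=L_X-aw_e$, and \emph{slack} otherwise. In a slack state, $F=\mu$ and (B) does not apply.

Consider a move from a slack state that is not a return. It is a best response by the strongest restless processor $j$. Just after it, every $p\leq j$ has $\lambda_p\leq\mu+aw_p$, where $\mu=F$ is taken before the move. These heights change only when one of $1,\dots,j$ moves. By \eqref{eq:mover}, none of these processors moves again in the piece. So a piece contains at most $N$ moves of this kind.

In a tight state, a member $p$ of class $r$ on $X$ has $\lambda_p\leq L_X\leq F+aw_p$, so it does not move. A return does not start from $X$ either. Therefore, between the moves counted in the previous paragraph, the chain $X$ stays the same and only gains processors, at most $N$ times.

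We cut at all these moves. This leaves at most $(N+1)^3$ \emph{blocks} in the phase, in each of which $X$ and $L_X$ are constant. Since $F$ never decreases, a block that becomes tight stays tight. A block thus consists of at most $N$ returns from slack states, followed by steps (C) from tight states.

\emph{Step 3: the tight part of a block.} Take the trace of class $r$ on the chains in tiers $r,\dots,K$. Let $\hat c_k$ be the cost of chain $k$ when only classes $1,\dots,r$ are counted.

Suppose that $j$ departs from such a chain $k$, and let $q\geq j>d$ be the weakest member of class $r$ on it. Since (B) does not apply, $\lambda_q\leq L_X+aw_q$. Every other member $p$ of class $r$ on $k$ therefore has
\[
\lambda_p\leq\lambda_q-a_kw_q\leq L_X\leq F+aw_p .
\]
By \eqref{eq:mover}, we have $j=q$, and none of the others can leave before the next arrival of the trace on $k$. So there is no double departure.

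The cost of this departure in the trace is $\lambda_j$. The next arrival of $j$ has a smaller cost, whether it happens at once or by a return. The trace is thus regular, and Lemma~\ref{lem:count} bounds its arrivals by $2N^2(N+M)^2$. A move without an arrival takes a processor out, and all but at most $N$ such moves are followed by a return in the block.

A block, together with the move that ends it, therefore has at most
\[
4N^2(N+M)^2+2N+1\leq5N^2(N+M)^2
\]
moves. This also accounts for the move set aside at the start. Multiplying by $(N+1)^3\leq8N^3$ gives the lemma.
\end{proof}

\begin{theorem}\label{th:tiers}
Under fee sharing with $K$ distinct slopes, for arbitrary powers and any initial state, the anchor rule reaches an equilibrium in at most
\[
NK\big(41N^5(N+M)^2\big)^K
\]
improving moves.
\end{theorem}
\begin{proof}
At most $N(K-1)$ moves change a limit. They cut the run into at most $NK$ stretches with fixed classes. In one stretch, let $t_r$ be the number of moves of classes $1,\dots,r$, with $t_0=0$. The stretch splits into at most $t_{r-1}+1$ maximal $r$-phases, so Lemma~\ref{lem:phase} gives
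\[
t_r+1\leq41N^5(N+M)^2\,(t_{r-1}+1).
\]
The stretch and the move that ends it have at most $t_K+1$ moves, and the bound follows. The rule stops only when nobody is restless, that is, at an equilibrium.
\end{proof}

Under either rule, a move can be found with $O(NM)$ arithmetic operations and comparisons. Theorems~\ref{th:general}--\ref{th:tiers} then yield the following partial answer to the question in~\cite{voecking}.

\begin{corollary}\label{cor:related}
On uniformly related machines, a polynomially long improving sequence from any assignment to a pure Nash equilibrium exists, and can be computed in polynomial time, in each of the following cases: the ratio of the largest weight to the smallest is polynomial in $N$ and $M$; the number of distinct weights is fixed; or the number of distinct speeds is fixed.
\end{corollary}

\section{Performance Evaluation}
In this section, we illustrate the worst-off rule on an example that can be checked by hand. We take the fee levels $0.7,0.5,0.3,0.1$ and $\tau=0.01$ from~\cite{ni}, with $h=0$, so that $L_i=(W_i+\tau)/\alpha_i$. Five processors with powers $0.30,0.25,0.20,0.15,0.10$ start on chain $4$. Table~\ref{tab:run} lists the whole run.

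\begin{table}[t]
\centering
\caption{A run of the worst-off rule, with costs rounded to three decimals.}
\label{tab:run}
\begin{tabular}{ccccc}
\hline
Move & Processor & Chains & Old cost & New cost\\
\hline
1 & 5 & $4\to1$ & 10.100 & 0.157\\
2 & 4 & $4\to2$ & 9.100 & 0.320\\
3 & 3 & $4\to1$ & 7.600 & 0.443\\
4 & 2 & $4\to1$ & 5.600 & 0.800\\
5 & 1 & $4\to2$ & 3.100 & 0.920\\
6 & 4 & $2\to3$ & 0.920 & 0.533\\
\hline
\end{tabular}
\end{table}

Processor $4$ moves twice, because processor $1$ displaces it. At the equilibrium, the first three chains pay about $1.25$, $1.61$ and $1.88$ per unit of power, and chain $4$ is empty. With infinitely divisible power, all four chains would work and pay about $1.54$. Indivisibility can thus change even the set of working blockchains. The example is far shorter than our worst-case bounds, whose exponents we have not tried to optimize.

\section{Conclusion}
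We have studied how quickly processors of unequal power can settle among competing blockchains by profitable moves alone. Under arbitrary strictly decreasing payoffs per unit of power, the worst-off rule reaches an exact equilibrium in polynomially many moves for every fixed spread. Under fee sharing, its length is polynomial in the spread as well, and the anchor rule handles arbitrary powers for every fixed number of fee levels. These guarantees concern the two prescribed orders of moves. Whether related machines always admit an improving sequence of length polynomial in $N$ and $M$ alone remains open. A family of counterexamples would need a superpolynomial weight ratio, together with unboundedly many distinct weights and speeds.

\end{document}
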